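# Agnostic Meta-Learning from Small Tasks: From $d/\varepsilon^2$ to $d/\varepsilon$ Examples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning uses data from related tasks to find an inductive bias under which a new task is easy to learn. Tasks are often plentiful while each of them is small. For noiseless tasks, a constant number of examples per task can be enough. In the agnostic case, the known general guarantees need order $d/\varepsilon^2$ examples per task to compete, up to $\varepsilon$, with the best class in a family of classes of VC dimension $d$. We construct a meta-learner that needs only $O(d\log(1/\varepsilon)/\varepsilon)$ examples per training task, with no assumption on the noise or the input distributions. For classes of size $K$ it needs $O(\log K/\varepsilon)$ examples. We prove that this is optimal once $K$ exceeds a fixed power of $1/\varepsilon$. The lower bound holds for any number of tasks and for every meta-learner that adapts from at most $\sqrt K$ examples. In the same regime, selecting a class from the family requires $\Omega(\log K/\varepsilon^2)$ examples per task. Finally, no task size independent of $\varepsilon$ suffices, even for classes of two hypotheses.

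**Keywords:** Meta-Learning, Agnostic Learning, Sample Complexity, Hyper-Posterior, Moment Matching

## 1 Introduction

Many data sets consist of a large number of small parts. A service may have millions of users who each label a few items, and a registry may collect a few cases from each of many clinics. No single part determines a good predictor. Together, however, the parts may reveal which features are worth using.

*Meta-learning* formalizes this situation (Baxter, 2000). The learner is given a family of hypothesis classes, for instance one class per representation. It observes samples from many tasks. It must then learn a new task almost as well as if it had been told the best class.

When some class fits all tasks without error, the training tasks can be very small. Aliakbarpour et al. (2024) show that $k+2$ examples per task suffice for halfspaces over a $k$-dimensional linear representation, at every accuracy. Alon et al. (2024) characterize when empirical risk minimization has this property, and leave the agnostic case open. For that case, the general guarantees we know of use order $d/\varepsilon^2$ examples per task. This is enough to solve every training task separately once the best class is given. The question is therefore *how small the training tasks can be when nothing is assumed about the labels.*

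We show that the answer is of order $d/\varepsilon$. First, we give a meta-learner whose excess error is $O(d\log(em/d)/m)$ when the training tasks have $m$ examples. It outputs a learning algorithm whose sample complexity does not depend on the size of the family. Second, we prove a lower bound that matches up to the logarithm when $d\gtrsim\log(1/\varepsilon)$, and up to a constant for finite classes. It rests on environments whose training data have exactly the same distribution, so more tasks cannot circumvent it. Third, we show that methods which select a class are limited to the rate $\sqrt{d/m}$ in this regime. Finally, we show that the constant task size of the noiseless theory has no agnostic counterpart, even for $d=1$.

## 2 Related work

We first review results on the size of the training tasks, then discuss the learning of priors, and finally list the techniques on which our proofs rely.

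### 2.1 Meta-learning with few examples per task

The agnostic analyses of Baxter (2000), Maurer et al. (2016) and Aliakbarpour et al. (2024) use uniform convergence within each task. This leaves an error of order $m^{-1/2}$, however many tasks are observed. The constant task sizes of Aliakbarpour et al. (2024) and Alon et al. (2024) require realizability. Kong et al. (2020) allow noise and small tasks in a well-specified mixture of linear regressions. Our results allow arbitrary distributions and arbitrary VC classes.

### 2.2 Learning priors

PAC-Bayesian meta-learners maintain a hyper-posterior, that is, a distribution over priors (Pentina and Lampert, 2014). Rothfuss et al. (2023) obtain it in closed form by weighting each prior through the partition functions of its base learner. We also weight priors through partition functions, but control their mean rather than the mean of their logarithms. Riou et al. (2023) obtain rates of order $1/m$ when the tasks satisfy Bernstein's condition. We need no such condition.

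### 2.3 Connections to online learning and moment methods

Our within-task update is Prod (Cesa-Bianchi et al., 2007), in the excess-loss form of Gaillard et al. (2014). Our update across tasks is Soft-Bayes (Orseau et al., 2017). We also use covers built from unlabeled inputs (see Hopkins et al., 2022) and sample compression (Littlestone and Warmuth, 1986).

For a population of coins tossed $m$ times each, Tian et al. (2017) improve the rate $m^{-1/2}$ to $1/m$ by estimating moments. Proposition 6 shows that the errors of hypothesis classes cannot be estimated this accurately. Our lower bounds use the duality between polynomial inequalities and moment matching (Lepski et al., 1999), and signed de Finetti representations (Kerns and Székely, 2006).

## 3 Background: Agnostic Meta-Learning

We now define the model and collect the standard facts that we use.

### 3.1 Preliminaries and notation

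A *task* is a distribution $D$ over examples $z=(x,y)\in\mathcal X\times\{\pm1\}$. The loss of a hypothesis is $\ell(h,z)=\mathbf 1[h(x)\ne y]$, and its error is $L_D(h)=\mathbb E_{z\sim D}\,\ell(h,z)$. Both extend to distributions over hypotheses by averaging. The *advantage* of a predictor is one minus twice its error.

An *environment* $T$ is a distribution over tasks. For a family $\mathbb H$ of hypothesis classes, the benchmark is
$$\mathrm{opt}(T)=\inf_{H\in\mathbb H}L_T(H),\qquad L_T(H)=\mathbb E_{D\sim T}\inf_{h\in H}L_D(h).$$

A *meta-learner* observes $m$ i.i.d. examples from each of $n$ independent tasks drawn from $T$, and outputs a *base learner*. The base learner receives $M$ examples from a fresh task $D\sim T$ and outputs a predictor $\hat h$. Both may be randomized. The *excess transfer error* is
$$\mathcal E(T)=\mathbb E\,L_D(\hat h)-\mathrm{opt}(T).$$

The size $M$ must not depend on $|\mathbb H|$. Otherwise one could ignore the training tasks and learn the union of the classes. We call a meta-learner *proper* if it selects one class in $\mathbb H$ and its base learner only outputs members of that class.

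Logarithms are natural, and $c,C$ denote positive absolute constants. The Euclidean norm is $|\cdot|$. For a signed measure, $\|\cdot\|$ is its total absolute mass. We make the usual measurability assumptions.

### 3.2 Standard facts

**Nets** (Blumer et al., 1989). A class of VC dimension $d\le b$ realizes at most $(eb/d)^d$ labelings of $b$ points. If a family of sets has growth function $\Pi$, and $b$ points are drawn i.i.d., then
$$\mathbb E\sup\{\Pr(A): A\text{ is in the family and contains none of the points}\}\le \frac{C\log(2\Pi(2b))}{b}.\tag{1}$$

**Gaussian measure** (Boucheron et al., 2013; Davidson and Szarek, 2001). A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/2}$. Among centered Gaussian processes, smaller increment variances give a smaller expected supremum (Sudakov–Fernique). For $m\le p$, the least singular value of an $m\times p$ standard Gaussian matrix is below $\sqrt p-\sqrt m-t$ with probability at most $e^{-t^2/2}$.

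**Markov's inequality for polynomials.** If $f$ has degree at most $J$, then $\max_{[0,1]}|f'|\le2J^2\max_{[0,1]}|f|$.

## 4 A Fast Rate for Agnostic Meta-Learning

We describe the within-task update, then the hyper-posterior, and then state the resulting bound. All proofs are in Appendix A.

### 4.1 Priors and posteriors

Let $m=2b$. For $H\in\mathbb H$ and $U\in\mathcal X^b$, choose one hypothesis of $H$ for each labeling of $U$ that $H$ realizes. Let $P_{H,U}$ be uniform on the chosen hypotheses. For finite classes we may instead take $P_{H,U}$ uniform on $H$. A distribution $\mathcal Q$ on $\mathbb H$ gives the prior $P=\sum_H\mathcal Q(H)P_{H,U}$.

For a sequence $\sigma$ of examples, define weights and posteriors by $W_\emptyset=1$ and
$$P_\sigma=W_\sigma P,\qquad W_{\sigma z}(h)=W_\sigma(h)\Big(1+\tfrac12\big[\ell(P_\sigma,z)-\ell(h,z)\big]\Big).\tag{2}$$
The last factor lies in $[1/2,3/2]$ and has mean one under $P_\sigma$. Hence every $P_\sigma$ is a probability distribution.

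For a sequence $S$ of $b$ examples, the *evidence* for $H$ is
$$Z(H;\mathcal Q,U,S)=\mathbb E_{h\sim P_{H,U}}W_S(h).$$
It lies in $[0,(3/2)^b]$ and has mean one under $H\sim\mathcal Q$.

### 4.2 The meta-learner

**Meta-training.** Let $\mathcal Q_1$ be uniform on $\mathbb H$, and put $\alpha=(2/3)^b$. Split the $i$-th training sample into $b$ inputs $U_i$ and $b$ further examples $S_i$. Set
$$Z_i(H)=Z(H;\mathcal Q_i,U_i,S_i),\qquad \mathcal Q_{i+1}(H)=\mathcal Q_i(H)\,\frac{1+\alpha Z_i(H)}{1+\alpha}.\tag{3}$$
Keep $\mathcal Q=\mathcal Q_I$, with $I$ uniform on $\{1,\dots,n\}$.

**Target training.** Split the target sample into $b$ inputs $U$ and $M-b$ further examples $V$. Form $P$ from $\mathcal Q$ and $U$. Among all sequences $\sigma$ of fewer than $b$ examples at distinct positions of $V$, choose one that minimizes the empirical error of $P_\sigma$ on $V$. Output a draw from this $P_\sigma$.

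### 4.3 The bound

**Theorem 1.** *Let $\mathbb H$ be a finite family of classes of VC dimension at most $d\ge1$. Let $m=2b\ge2d$, $M\ge m$ and $n\ge\max\{1,(3/2)^b\log|\mathbb H|\}$. In every environment, the meta-learner above satisfies*
$$\mathcal E(T)\le C\left(\frac{d\log(em/d)}m+\sqrt{\frac{m\log M}M}\right).$$
*If all classes have at most $K$ elements, then $d\log(em/d)$ can be replaced by $\log(2K)$.*

**Corollary 2 (Examples per task).** *For $\varepsilon\le1/2$, excess transfer error $\varepsilon$ is attained with $m=O(d\log(1/\varepsilon)/\varepsilon)$. For classes of size $K\ge2$, it is attained with $m=O(\log K/\varepsilon)$. In both cases $M=O(m\log(m/\varepsilon)/\varepsilon^2)$ suffices, whatever the size of $\mathbb H$.*

The rate has a short explanation. Suppose that $h$ beats every posterior $P_\sigma$ by $\varepsilon$. Then each factor in (2) has conditional mean at least $1+\varepsilon/2$, so $\mathbb EW_S(h)\ge(1+\varepsilon/2)^b$. This exceeds the size of the cover once $b\gtrsim d\log(1/\varepsilon)/\varepsilon$. The usual analysis of Prod studies $\mathbb E\log W_S(h)$, which contains a variance penalty and leads to $1/\varepsilon^2$.

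The mean of $W_S(h)$ is carried by rare samples. The update (3) detects them because it sees many tasks. The base learner finds them by searching over subsequences.

## 5 Lower Bounds for Arbitrary Meta-Learners

We next show that the rate cannot be improved. Let $\mathbb H_{N,K}$ be the family on $\mathcal X=\{\pm1\}^{N\times K}$ whose $i$-th class is $H_i=\{x\mapsto x_{ik}:k\le K\}$. Its classes have VC dimension at most $\log_2K$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $K\ge(2m)^{C_0}$, $1\le M\le\sqrt K$ and $N=2^{M+3}$. For every $n$ and every meta-learner for $\mathbb H_{N,K}$, some environment satisfies*
$$\mathcal E(T)\ge c\min\{1,\log K/m\}.$$

**Corollary 4 (Optimal task size).** *Let $\varepsilon\le c$ and $K\ge\varepsilon^{-C}$. Consider the least $m$ such that every finite family of classes of size $K$ can be meta-learned to excess error $\varepsilon$, with some finite $n$ and with $M\le\sqrt K$. This $m$ is $\Theta(\log K/\varepsilon)$.*

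Taking $K=2^d$ shows that the VC bound of Corollary 2 is optimal up to $\log(1/\varepsilon)$ whenever $d\ge C\log(1/\varepsilon)$ and $M\le2^{d/2}$.

In the hard environment for class $i$, a typical task has no informative coordinate outside $H_i$. We cancel the trace that this leaves in the training data by adding a few tasks in which every class has informative coordinates. For the cancellation to work, these tasks must not be recognizable from $m$ examples. We arrange this by making the coordinates depend on a latent vector of dimension $O(m)$. On $m$ examples, a correlation $\varepsilon$ with the labels can then be reproduced by a change in that dependence, at a cost of $e^{O(m\varepsilon)}$. A class of size $K$ can absorb this cost when $m\varepsilon\lesssim\log K$.

The next result concerns the smallest classes and places no restriction on $M$.

**Theorem 5 (No bounded task size).** *For all $m,M\ge1$ there is a finite family of classes of two hypotheses such that, for every $n$ and every meta-learner, some environment satisfies $\mathcal E(T)\ge1/(740m^2)$. In that environment, one class contains a Bayes-optimal predictor for every task.*

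## 6 Learning a Base Learner vs. Selecting a Class

The meta-learner of Section 4 is improper and uses many tasks. We now show that both features are needed to beat the rate $m^{-1/2}$. In this section, $K\ge(2m)^{C_0}$ and $\beta=\min\{1,\sqrt{\log K/(4m)}\}$.

**Proposition 6 (Proper meta-learners).** *For every $n$, every $M$ and every proper meta-learner for $\mathbb H_{2,K}$, some environment satisfies $\mathcal E(T)\ge\beta/7$.*

Thus, in the regime of Corollary 4, identifying a good class requires $\Omega(\log K/\varepsilon^2)$ examples per task. Predicting as well as that class requires only $\Theta(\log K/\varepsilon)$.

**Proposition 7 (Number of tasks).** *Let $M\ge1$, $N\ge4^{M+3}$ and $n\le K^{3/4}\log N/8$. For every meta-learner for $\mathbb H_{N,K}$, some environment satisfies $\mathcal E(T)\ge\beta/8$.*

Hence any general improvement in the order of the uniform convergence rate needs a number of tasks that is exponential in the VC dimension.

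## 7 Case Study: Halfspaces over a Linear Representation

Theorem 1 extends to infinite families. Write $H|_U$ for the set of labelings that $H$ realizes on $U$. Let $g(n)$ be the largest number of distinct tuples $(H|_{U_1},\dots,H|_{U_n})$ with $H\in\mathbb H$, over all $U_1,\dots,U_n\in\mathcal X^b$.

**Corollary 8 (Infinite families).** *For any $n_0\ge1$, the VC bound of Theorem 1 is attained with $n_0+\lceil(3/2)^b\log(2g(n_0))\rceil$ tasks, up to an additional term $C\log(2g(2n_0))/n_0$.*

Consider the classes $H_A=\{x\mapsto\operatorname{sign}(w\cdot Ax+w_0)\}$ for $A\in\mathbb R^{k\times p}$. Here $d=k+1$. The set $H_A|_U$ is determined by the signs of the minors of the matrix with rows $(Ax,1)$, $x\in U$ (Björner et al., 1999). For $n$ tasks, these are at most $n(2b)^{k+1}$ polynomials of degree at most $k$ in $kp$ variables.

Any $s$ such polynomials have at most $(Cks)^{kp}$ sign patterns (Pollack and Roy, 1993). Hence $\log g(n)=O(kp(k\log b+\log n))$. Agnostic meta-learning of this family is therefore possible with $m=O(k\log(1/\varepsilon)/\varepsilon)$ examples from each of $e^{O(m)}p\log(2p)$ tasks. Neither $m$ nor $M$ depends on the ambient dimension $p$.

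## 8 Summary and Critical Discussion

We have shown that the agnostic task size scales with $1/\varepsilon$ when the meta-learner may output a learning algorithm. For finite classes of size at least a fixed power of $1/\varepsilon$, the optimal size is $\Theta(\log K/\varepsilon)$, and selecting a class costs a further factor $1/\varepsilon$.

The improvement has costs. Our number of tasks is exponential in $m$, whereas Proposition 7 only shows that it must be exponential in $d$. The target sample has size $\tilde O(d/\varepsilon^3)$, compared with $O(d/\varepsilon^2)$ for a known class. The base learner performs an exhaustive search.

Two gaps in the task size also remain. One is the logarithmic factor for VC classes. The other concerns fixed $K$ and $\varepsilon\to0$, where our bounds are $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

## Appendix A. Proofs and Derivations

### A.1 Proof of Theorem 1 and Corollary 2

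Fix $H\in\mathbb H$. Let $\Gamma$ bound the size of the support of $P_{H,U}$, so that $\Gamma=(eb/d)^d$ or $\Gamma=K$. Write $M'=M-b\ge b$, and let $\hat L$ denote the empirical error on $V$. Let $h_U$ minimize $L_D$ over the support of $P_{H,U}$.

**Step 1 (Bounding the evidence).** Every $\mathcal Q_i$ is a probability distribution, so $\mathcal Q_{n+1}(H)\le1$. By (3),
$$\sum_{i=1}^n\log(1+\alpha Z_i(H))\le\log|\mathbb H|+n\alpha.$$
We have $\alpha Z_i(H)\in[0,1]$, and $\log(1+u)\ge u/2$ on $[0,1]$. Therefore $\frac1n\sum_iZ_i(H)\le2+2\log|\mathbb H|/(\alpha n)\le4$. Since $\mathcal Q_i$ is independent of the $i$-th task, a fresh training sample $(U,S)$ satisfies
$$\mathbb E\,Z(H;\mathcal Q,U,S)\le4.\tag{4}$$

**Step 2 (From evidence to empirical error).** Define
$$\Delta=\min_\sigma\hat L(P_\sigma)-\hat L(h_U),\qquad \eta=\max\{0,\Delta-b/M'\}\in[0,1],$$
where $\sigma$ ranges over the sequences considered by the base learner. For the analysis only, draw a sequence $S$ of $b$ examples from $V$ without replacement. Then $(U,S)$ is distributed as a fresh training sample and is independent of $\mathcal Q$.

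Condition on $(\mathcal Q,D,U,V)$ and suppose that $\eta>0$. After a prefix $\sigma$ of length $t<b$, the next example $z$ is uniform over the remaining $M'-t$ positions. Loss differences are at most one, so
$$\mathbb E\big[\ell(P_\sigma,z)-\ell(h_U,z)\mid\sigma\big]\ge\frac{M'\Delta-t}{M'-t}\ge\eta.$$
Applying this to each factor in (2) gives $\mathbb E_SW_S(h_U)\ge(1+\eta/2)^b\ge e^{b\eta/3}$.

Also $W_S(h_U)\le\Gamma Z(H;\mathcal Q,U,S)$. Thus, whether or not $\eta>0$,
$$e^{b\eta/3}\le1+\Gamma\,\mathbb E_SZ(H;\mathcal Q,U,S).$$
By (4) and Jensen's inequality,
$$\mathbb E\Delta\le\frac{3\log(1+4\Gamma)}b+\frac b{M'}.\tag{5}$$

**Step 3 (Task-specific generalization).** Fix the positions that form $\sigma$. Given $\mathcal Q,D,U$ and the examples at these positions, the other examples of $V$ are i.i.d. from $D$. Hence $L_D(P_\sigma)-\hat L(P_\sigma)$ is at most $b/M'$ plus a centered variable that is sub-Gaussian with variance proxy $1/(4M')$. There are at most $M^b$ sequences of positions. Therefore
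$$\mathbb E\max_\sigma\big(L_D(P_\sigma)-\hat L(P_\sigma)\big)\le\frac b{M'}+\sqrt{\frac{b\log M}{2M'}}.\tag{6}$$
Moreover, $\mathbb E\hat L(h_U)=\mathbb EL_D(h_U)$, because $V$ is independent of $U$ given $D$.

**Step 4 (Approximating the class).** If $P_{H,U}$ is uniform on a finite class $H$, then $h_U$ is optimal in $H$. Otherwise, fix $D$ and $h^*\in H$. The support of $P_{H,U}$ contains a hypothesis that agrees with $h^*$ on $U$. The sets $\{x:h(x)\ne h^*(x)\}$, $h\in H$, have VC dimension at most $d$. By (1),
$$\mathbb E_UL_D(h_U)\le L_D(h^*)+Cd\log(em/d)/m.$$
Take the infimum over $h^*$ and average over $D$. Adding (5) and (6), and minimizing over $H$, proves Theorem 1. Corollary 2 follows by making each of its two terms at most $\varepsilon/2$. ∎

### A.2 Two lemmas for the lower bounds

In the lower bounds, $\mathcal X$ is finite. For a signed measure $\rho$ on tasks, let $\rho^{(m)}=\int D^m\rho(dD)$. This has the same total mass as $\rho$. For an environment, it is the law of one training sample.

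Call a task *benign* if $\Pr(y=1\mid x)\ge1/2$ on its support. On a benign task the constant predictor $1$ is Bayes-optimal. Mixtures of benign tasks are benign.

**Lemma 9.** *Let $\sigma_1,\dots,\sigma_N$ be permutation-invariant signed measures on $m$-tuples of examples, and let $\delta=\sum_{\mathbf z}\max_i|\sigma_i(\mathbf z)|$. There are signed measures $\rho_i$ and a positive measure $\bar\rho$, all supported on benign tasks, such that*
$$\rho_i^{(m)}=\sigma_i,\qquad|\rho_i|\le\bar\rho,\qquad\|\bar\rho\|\le17^m\delta.$$

*Proof.* By inclusion–exclusion, the symmetrization of $D_1\otimes\dots\otimes D_m$ equals
$$\sum_{\emptyset\ne A\subseteq\{1,\dots,m\}}(-1)^{m-|A|}\frac{|A|^m}{m!}\Big(\frac1{|A|}\sum_{t\in A}D_t\Big)^m.$$
The absolute values of the coefficients sum to at most $(2e)^m$.

The point mass at $(x,1)$ is benign. The point mass at $(x,-1)$ is twice the task with input $x$ and a uniform label, minus the point mass at $(x,1)$. Hence the symmetrized point mass at any tuple $\mathbf z$ equals $\rho_{\mathbf z}^{(m)}$, for a signed measure $\rho_{\mathbf z}$ on benign tasks with $\|\rho_{\mathbf z}\|\le(6e)^m\le17^m$.

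Take $\rho_i=\sum_{\mathbf z}\sigma_i(\mathbf z)\rho_{\mathbf z}$ and $\bar\rho=\sum_{\mathbf z}\max_i|\sigma_i(\mathbf z)|\,|\rho_{\mathbf z}|$. ∎

We use the lemma to turn approximate agreement into exact agreement. Suppose that positive measures $\tilde T_i$ satisfy $\tilde T_i^{(m)}=\tilde T^{(m)}+\sigma_i$. Then the measures
$$\tilde T_i+\bar\rho-\rho_i\tag{7}$$
are positive, dominate $\tilde T_i$, and all have the sample law $\tilde T^{(m)}+\bar\rho^{(m)}$. After normalization, no number of training tasks can distinguish them.

**Lemma 10.**

*(a) For $J\ge1$ and $A>0$, let $s_+=1/(3A)$ and $s_-=s_+/(4J^2)$. There are finitely many nodes $s_l\in[s_-,s_+]$ and weights $c_l$, with $\sum c_l=1$ and $\sum|c_l|\le2$, that have the following property. Suppose $F_s=\sum_{j\ge0}s^jf_j$, where the $f_j$ are orthogonal functions on a probability space and $\|f_j\|_2\le A^j$. Then $\|F_0-\sum_lc_lF_{s_l}\|_1\le2e^{-J}$.*

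*(b) For $0\le j\le m$, there is a finitely supported signed measure $e_j$ on $[0,1]$ with $\|e_j\|\le(2m^2)^j/j!$ such that $\int f\,de_j$ is the coefficient of $u^j$ in $f(u)$, for all polynomials $f$ of degree at most $m$.*

*Proof.* Let $I$ be a compact interval. By the theorems of Hahn–Banach and Carathéodory, a functional on a finite-dimensional subspace of $C(I)$ is represented by a finitely supported signed measure of the same norm. Part (b) then follows by applying Markov's inequality $j$ times.

For (a), let $I=[1/(4J^2),1]$ and $\deg f\le J$. Markov's inequality gives $\max_{[0,1]}|f|\le\max_I|f|+\frac12\max_{[0,1]}|f|$. Thus $|f(0)|\le2\max_I|f|$. After rescaling, we obtain nodes and weights with $\sum c_lf(s_l)=f(0)$ for all such $f$. The terms of $F_s$ with $j\le J$ therefore cancel. At each node, the remaining terms have $L^2$ norm at most $(\sum_{j>J}9^{-j})^{1/2}\le e^{-J}$. ∎

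### A.3 Proof of Theorem 3

Set
$$\beta=\min\Big\{1,\frac{\log K}{2000m}\Big\},\quad\tau=\frac\beta{100},\quad p=512m,\quad J=16m,\quad r=2\beta\sqrt m.$$
For large $C_0$ we have $\beta\ge1/m$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$. Define $\psi(a)=3\sqrt p\,e^{4r|a|}$ and $B=\int\psi\,d\gamma$. By Gaussian concentration,
$$1\le B\le3\sqrt p\,e^{4r\sqrt p+8r^2}\le68\sqrt m\,e^{214\beta m}\le68\sqrt m\,K^{0.107}.$$
Take the nodes and weights of Lemma 10(a) with $A=10B$. For large $C_0$,
$$\tau s_-\ge K^{-1/8}.\tag{8}$$

**Step 1 (A random density).** Let $G=(G_j)_{j\ge0}$, where $G_j\in(\mathbb R^p)^{\otimes j}$ and all entries are independent standard Gaussians. Define
$$\xi_G(a)=\sum_{j\ge0}\frac{(2r)^j}{j!}\langle G_j,a^{\otimes j}\rangle.$$
Let $E$ be the event that $\sup_{|a|=1}|\langle G_j,a^{\otimes j}\rangle|\le3\sqrt p\,2^j$ for every $j$. On $E$ we have $|\xi_G|\le\psi$ everywhere.

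For unit vectors, $|a^{\otimes j}-a'^{\otimes j}|^2=2(1-(a\cdot a')^j)\le j|a-a'|^2$. Sudakov–Fernique gives $\mathbb E\sup_{|a|=1}\langle G_j,a^{\otimes j}\rangle\le\sqrt{jp}\le2^j\sqrt p$. By Gaussian concentration,
$$\Pr(E^c)\le\sum_{j\ge0}2e^{-2\cdot4^jp}\le e^{-p}.$$
By Borel–Cantelli, the same estimate shows that almost surely the series for $\xi_G$ converges and is $\gamma$-integrable. Put
$$f_G=\frac{\psi+\mathbf 1_E\,\xi_G}{8B}.$$
Then $f_G\ge0$ and $\int f_G\,d\gamma\le1/4$.

**Step 2 (The basic environments).** For $s\in[0,s_+]$, define an environment $T^s$ as follows. Draw $G$. Then, independently for each of the $NK$ coordinates, choose one of three types:

- *informative*, with probability $s$ and a parameter $a\sim\gamma$;
- *latent*, with its probability and its parameter $a$ given by the sub-probability measure $f_G\,d\gamma$;
- *noise*, with the remaining probability $q\ge1/2$.

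These choices determine the task. To generate an example, draw $\theta\sim\mathcal N(0,I_p/p)$ and an independent uniform label $y$. An informative coordinate equals $\operatorname{sign}(a\cdot\theta+\beta y)$. A latent coordinate equals $\operatorname{sign}(a\cdot\theta)$. A noise coordinate is a fresh uniform sign.

Latent and noise coordinates have advantage zero. An informative coordinate has expected advantage
$$\Pr(|a\cdot\theta|\le\beta)\ge\Pr(|a|\le2\sqrt p)\,\Pr(|\mathcal N(0,1)|\le\beta/2)\ge\beta/4.\tag{9}$$

We also define a signed measure $Y_i^s$ on tasks. Draw $G$ and a uniform index $k\le K$. Replace the distribution of the type and parameter of coordinate $(i,k)$ by the signed measure "informative with $a\sim\gamma$, minus noise". Leave all other coordinates as in $T^s$.

Since $q\ge1/2$, the measure $T^0+\frac12Y_i^0$ is an environment. Under it, $H_i$ has one informative coordinate with probability $1/2$, and no other class has any.

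For $s>0$, the density of $Y_i^s$ with respect to $T^s$, on the space of task parameters, is
$$R_i=\frac1K\sum_{k=1}^K\left(\frac{\mathbf 1[(i,k)\text{ informative}]}s-\frac{\mathbf 1[(i,k)\text{ noise}]}q\right).$$
Given $G$, the summands are independent, centered and bounded by $1/s$ in absolute value. By Hoeffding's inequality and (8), at every node $s_l$,
$$\mathbb E\big[|R_i|\,\mathbf 1[|R_i|>\tau]\big]\le2K^{1/8}\exp(-K^{3/4}/2).\tag{10}$$

**Step 3 (Smoothness in $s$).** For a sample of size $m$, write $\Omega=(\theta_t,y_t)_{t\le m}$. Given $\Omega$ and $G$, the $NK$ sign patterns of the coordinates on the sample are i.i.d. Their common law on $\{\pm1\}^m$ is
$$\pi=\upsilon+\int\phi(a)f_G(a)\,\gamma(da)+s\,w.$$
Here $\upsilon$ is the uniform distribution, and $\phi(a)$ is the point mass at $(\operatorname{sign}(a\cdot\theta_t))_t$ minus $\upsilon$. The vector $w$ is the pattern law of an informative coordinate minus $\upsilon$. Both $\phi$ and $w$ are determined by $\Omega$. Because $q\ge1/2$, every entry of $\pi$ is at least $2^{-m-1}$.

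Let $\mu_s$ be the joint law of $(\Omega,\pi)$. We claim that
$$\Big\|\mu_0-\sum_lc_l\mu_{s_l}\Big\|\le11e^{-16m}.\tag{11}$$

Let $\tilde\pi(G,s)$ be given by the formula for $\pi$ with the factor $\mathbf 1_E$ removed from $f_G$. Replacing $\pi$ by $\tilde\pi$ changes the left side of (11) by at most $6\Pr(E^c)$.

Call $\Omega$ *regular* if the matrix with rows $\theta_t$ has least singular value at least $1/2$. Since $p\ge16m$, this fails with probability at most $e^{-p/32}=e^{-16m}$. Irregular $\Omega$ thus contribute at most $3e^{-16m}$.

Fix a regular $\Omega$. There is a vector $\zeta$ with $|\zeta|\le r$ and $\zeta\cdot\theta_t=\beta y_t$ for all $t$. On this sample, an informative coordinate with parameter $a$ coincides with a latent coordinate with parameter $a+\zeta$. Hence
$$w=\int\phi(a+\zeta)\,\gamma(da)=\int\phi(a)\,e^{a\cdot\zeta-|\zeta|^2/2}\,\gamma(da).$$
Define $v=(v_j)_{j\ge0}$ by $v_j=8Be^{-|\zeta|^2/2}\big(\zeta/(2r)\big)^{\otimes j}$. Then $|v|\le8B\sqrt{4/3}\le A$, and
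$$\xi_{G+sv}(a)=\xi_G(a)+8Bs\,e^{a\cdot\zeta-|\zeta|^2/2}.$$
It follows that
$$\tilde\pi(G,s)=\tilde\pi(G+sv,0).$$

The law of $G+sv$ has the following density with respect to the law of $G$:
$$\exp\big(s\langle v,G\rangle-s^2|v|^2/2\big)=\sum_{j\ge0}s^j\,\frac{|v|^j}{j!}\,\mathrm{He}_j\big(\langle v,G\rangle/|v|\big).$$
Here $\mathrm{He}_j$ are the Hermite polynomials. The coefficients of $s^j$ are orthogonal and have $L^2$ norm $|v|^j/\sqrt{j!}\le A^j$. Lemma 10(a) applies to these densities. Taking images under $\tilde\pi(\cdot,0)$ cannot increase the norm, so regular $\Omega$ contribute at most $2e^{-J}$. This proves (11).

**Step 4 (Making the training data identical).** Define the positive measures
$$\tilde T=T^0+\frac\tau2\sum_l|c_l|\,T^{s_l},$$
$$\tilde T_i=T^0+\frac12Y_i^0+\frac12\sum_l\big(\tau|c_l|-c_lR_i\mathbf 1[|R_i|\le\tau]\big)T^{s_l}.$$
The mass of $\tilde T$ is at most $1+\tau$. The difference $\sigma_i=\tilde T_i^{(m)}-\tilde T^{(m)}$ equals
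$$\frac12\Big(Y_i^0-\sum_lc_lY_i^{s_l}\Big)^{(m)}+\frac12\sum_lc_l\big(R_i\mathbf 1[|R_i|>\tau]\,T^{s_l}\big)^{(m)}.\tag{12}$$

Let $\kappa(\Omega,\pi)$ be the law of a sample whose labels are those of $\Omega$ and whose coordinate patterns $X_{ik}$ are i.i.d. from $\pi$. By the definition of $Y_i^s$,
$$(Y_i^s)^{(m)}=\int\Big(\frac1K\sum_{k=1}^K\frac{w(X_{ik})}{\pi(X_{ik})}\Big)\kappa(\Omega,\pi)\,\mu_s(d\Omega,d\pi).\tag{13}$$
The integrand does not depend on $s$, and the factor in parentheses is at most $2^{m+1}$ in absolute value. For every $i$, the first term of (12) is therefore dominated by the single measure
$$2^m\int\kappa\;d\Big|\mu_0-\sum_lc_l\mu_{s_l}\Big|.$$
For the second term, we sum (10) over $i$. The quantity $\delta$ of Lemma 9 thus satisfies
$$17^m\delta\le11\cdot34^me^{-16m}+17^m\cdot2NK^{1/8}e^{-K^{3/4}/2}\le\tau.$$
The last inequality uses $\tau\ge1/(100m)$, $N\le2^{\sqrt K+3}$ and a large $C_0$.

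Let $T_i$ be the normalization of (7). The environments $T_1,\dots,T_N$ generate identically distributed training data. Before normalization, $T_i$ consists of $T^0+\frac12Y_i^0$ and a positive remainder, whose mass is the same for all $i$ and at most $2\tau$.

**Step 5 (The target task).** By Step 4, the distribution of the base learner does not depend on $i$. Fix a base learner, and consider its $M$ examples together with one test example. Under $T^0$, the test label is independent of everything the base learner sees, so its advantage is zero.

Apply (13) with $M+1$ in place of $m$, and average over $i$. Under $\kappa(\Omega,\pi)$, the $NK$ ratios $w(X_{ik})/\pi(X_{ik})$ are independent and centered. Their second moment is $\sum_Xw(X)^2/\pi(X)\le2^{M+2}$. Hence
$$\Big\|\frac1N\sum_i(Y_i^0)^{(M+1)}\Big\|\le\sqrt{\frac{2^{M+2}}{NK}}\le K^{-1/2}\le\tau.$$
Averaged over $i$, the advantage of the base learner under $T^0+\frac12Y_i^0$ is therefore at most $\tau$. By (9), the expected advantage of the best member of $H_i$ is at least $\beta/8$.

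On the remainder, the difference in error is at least $-1$. We conclude that
$$\frac1N\sum_i\mathcal E(T_i)\ge\frac{(\beta/8-\tau)/2-2\tau}{1+2\tau}\ge\frac\beta{30}.\qquad∎$$

### A.4 Proof of Corollary 4

For suitable constants, the assumptions imply that the value of $M$ in Corollary 2 is at most $\sqrt K$. This gives the upper bound. They also imply that $(2m)^{C_0}\le K$ for every $m\le\log K/\varepsilon$. Theorem 3 then rules out $m\le c\log K/\varepsilon$. ∎

### A.5 Proof of Theorem 5

Let $N=2^{M+3}$, $\mathcal X=\{\pm1\}^N$ and $H_i=\{1,\;x\mapsto x_i\}$. Under the task $D_i$, the input is uniform and $y=x_i$. Let $D_0$ be the point mass at $((1,\dots,1),1)$. Write $D[u]=(1-u)D_0+uD$, and put $t=1/(68m^2)$.

**Step 1 (Matching the training data).** Expand
$$D[u]^m=\sum_{j=0}^mu^jA_j(D).$$
Each $A_j(D)$ is a sum of tensor products of $j$ factors $D-D_0$ and $m-j$ factors $D_0$. Since lower powers of $D$ are marginals of $D^j$, it is a fixed linear function of $D^j$.

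Every $D_i^j$ is at most $2^j$ times the uniform distribution. For $j\ge1$, Lemma 9 gives signed measures $\rho_{ij}$ on benign tasks with $\rho_{ij}^{(j)}=D_i^j$, dominated by a common $\bar\rho_j$ of mass at most $34^j$. For $j=0$, take both measures to be the point mass at $D_0$.

Let $\rho_i$ and $\bar\rho$ be the images of
$$\sum_{j=0}^mt^j\rho_{ij}\otimes e_j\qquad\text{and}\qquad\sum_{j=0}^mt^j\bar\rho_j\otimes|e_j|$$
under the map $(D,u)\mapsto D[u]$. They are supported on benign tasks, and $|\rho_i|\le\bar\rho$. By Lemma 10(b),
$$\rho_i^{(m)}=\sum_jt^jA_j(D_i)=D_i[t]^m,\qquad\|\bar\rho\|\le\sum_j\frac{(68tm^2)^j}{j!}\le e.$$
Thus $T_i=(\delta_{D_i[t]}+\bar\rho-\rho_i)/\|\bar\rho\|$ is an environment, and $T_i^{(m)}$ does not depend on $i$.

**Step 2 (The target task).** The constant $1\in H_i$ is Bayes-optimal on benign tasks. On $D_i[t]$, the hypothesis $x\mapsto x_i$ has error zero. It remains to bound the error of a fixed base learner on $D_i[t]$, averaged over $i$.

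With probability $t$, the test example comes from $D_i$. The other $M$ examples can be simulated from $M$ draws of $D_i$. Under the uniform distribution, the densities of $D_1^{M+1},\dots,D_N^{M+1}$ are independent and have variance at most $2^{M+1}$. Their average is therefore within $1/2$ of the constant $1$ in $L^1$.

Under the uniform distribution every learner has error $1/2$, so the averaged error on $D_i$ is at least $1/4$. Hence
$$\frac1N\sum_i\mathcal E(T_i)\ge\frac t{4e}\ge\frac1{740m^2}.\qquad∎$$

### A.6 Proofs of Propositions 6 and 7

In both proofs, labels are uniform and the coordinates are independent given the label and the task. A *biased* coordinate has advantage $\beta$, with errors independent of the label. All other coordinates are uniform. For large $C_0$ we have $\beta^2\ge1/m$.

Given $m$ labels, the pattern of a biased coordinate has density $\Lambda=\prod_t(1+\beta x_ty_t)$ with respect to the uniform distribution. It satisfies
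$$\|\Lambda-1\|_2^2\le(1+\beta^2)^m\le K^{1/4}.$$

**Proof of Proposition 6.** Make each coordinate of a class biased independently with probability $s$. Given the labels, the patterns of the class have density
$$F_s=\prod_{k=1}^K\big(1+s(\Lambda_k-1)\big).$$
The coefficients of $s^j$ are orthogonal, with squared norm at most $\binom KjK^{j/4}$. Apply Lemma 10(a) with $A=K^{5/8}$ and $J=16m$. For large $C_0$ we have $Ks_-\ge10$.

Write $\sum_lc_l\delta_{s_l}=\lambda_+-\lambda_-$, where the positive measures $\lambda_+,\lambda_-$ have masses $1+\omega$ and $\omega$, with $\omega\le1/2$. Define
$$\nu_1=\frac{\lambda_+}{1+\omega},\qquad\nu_0=\frac{\delta_0+\lambda_-}{1+\omega}.$$
In the environment $\tilde T_i$, each task draws the rate of class $i$ from $\nu_1$, and independently the rate of the other class from $\nu_0$. Then $\|\tilde T_1^{(m)}-\tilde T_2^{(m)}\|\le4e^{-16m}$. By (7), adding mass at most $4\cdot17^me^{-16m}\le\beta/100$ makes the two training laws identical.

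Under $\nu_1$, a class contains a biased coordinate with probability at least $1-e^{-10}$. Under $\nu_0$, this probability is at most $1/3$. In the normalized $i$-th environment, the other class therefore has error at least $(0.33\beta-0.01\beta)/1.01$ above that of $H_i$. In one of the two environments, the meta-learner selects the wrong class with probability at least $1/2$. Its excess transfer error there is at least $\beta/7$. ∎

**Proof of Proposition 7.** In the environment $T_i$, each task has exactly one biased coordinate, chosen uniformly from $H_i$. The density of a sample with respect to the uniform distribution is $F_i=K^{-1}\sum_k\Lambda_{ik}$.

For $m$ examples, $\|F_i-1\|_2^2\le K^{-3/4}$, and this also bounds the Kullback–Leibler divergence to the uniform distribution. If $i$ is uniform, its mutual information with the training data is thus at most $nK^{-3/4}\le(\log N)/8$.

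For $M+1$ examples, the functions $F_i-1$ are orthogonal and have squared norm at most $2^{M+1}/K$. The advantage of a fixed base learner under $T_i$ is the inner product of $F_i-1$ with a function bounded by one. By Bessel's inequality, this advantage is at least $\beta/2$ for at most
$$\frac{2^{M+3}}{K\beta^2}\le\sqrt N$$
indices. By Fano's inequality for lists, the true index is among them with probability at most
$$\frac{(\log N)/8+\log2}{(\log N)/2}\le\frac12.$$
No predictor has advantage above $\beta$, and $H_i$ attains it. The average excess transfer error is therefore at least $\beta/8$. ∎

### A.7 Proof of Corollary 8

Take $b$ inputs $U_1,\dots,U_{n_0}$ from each of the first $n_0$ tasks. Keep one class for each value of $(H|_{U_1},\dots,H|_{U_{n_0}})$. This leaves at most $g(n_0)$ classes. Run the meta-learner of Section 4 on these classes with the remaining tasks.

Fix $H^*\in\mathbb H$, and let $H$ be the class kept in its place. The sets $\{U:H'|_U\ne H^*|_U\}$, $H'\in\mathbb H$, have growth function at most $g$. By (1), the inputs $U$ of a fresh task satisfy
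$$\Pr(H|_U\ne H^*|_U)\le C\log(2g(2n_0))/n_0.$$

Conditionally on the first $n_0$ tasks, Steps 1–3 of Appendix A.1 apply to $H$ unchanged. In Step 4, take $h^*\in H^*$. The sets $\{x:h(x)\ne h^*(x)\}$, $h\in H$, still have VC dimension at most $d$. Whenever $H|_U=H^*|_U$, the support of $P_{H,U}$ contains a hypothesis that agrees with $h^*$ on $U$. Otherwise we bound the error by one. This gives the stated additional term. ∎
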